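# LAND-USE DESIGN WITH GRAVITY TRIPS IN A HOMOGENEOUS PLANE: EXACT OPTIMALITY OF HEXAGONS AT LARGE DETERRENCE, AND A CRITICAL POPULATION SHARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Los (1978) sends every household to its nearest facility and conjectures that a gravity model of trip distribution would change the optimal plan little. This article examines the conjecture in a homogeneous plane, with one type of facility and finitely many classes of households, which differ in their trip rates and are located by the planner. First, it is shown that above a finite value of the deterrence parameter the optimal plan does not change at all. The triangular lattice is the unique optimum among periodic layouts of any period, provided that no cumulative class share equals $\pi/\sqrt{12}$. Second, the threshold cannot be uniform in the shares. For every large deterrence parameter there is a two-class population, with a share close to $\pi/\sqrt{12}$, for which the lattice is not even locally optimal. Third, for identical households the lattice is also asymptotically optimal as the deterrence parameter tends to zero.

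## I INTRODUCTION

Los (1978) showed that, under his assumptions, the joint design of land use and of a congested network reduces to a land-use problem with constant travel costs. That problem locates households as well as facilities. His assumption LU3 sends all of a household's trips of a given type to one facility, although shopping trips are in fact shared among several. He conjectured that the simplification has little effect on the optimal plan, especially when the deterrence parameter $\beta$ of the exponential gravity model is large.

Continuity shows that the optimal *cost* changes little. We ask whether the optimal *plan* changes at all. For a fixed finite instance with a unique optimum the answer is trivially negative when $\beta$ is large, but the threshold then depends on the instance. With positions that vary continuously and arbitrarily many facilities, an arbitrarily small change in the objective might favour a sheared pattern or a small density of defects.

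For trips to the nearest facility in a uniform plane, hexagonal market areas are optimal by the moment theorem of L. Fejes Tóth (1953); see also Bollobás and Stern (1972) and Gruber (1999). G. Fejes Tóth (2001) proved a stability version. Bourne, Peletier and Theil (2014) and Bourne and Cristoferi (2021) extended the result to facilities of variable size. In these works each point is served by one centre, so that the cost can be bounded cell by cell. Under a gravity model the cost at each point depends on every facility. It is not a sum over pairs of facilities either, so the universal optimality of the triangular lattice (OpenAI, 2026), which concerns pair energies, does not apply.

The gravity $p$-median problem is due to Drezner and Drezner (2007), and Lakshmanan and Pichler (2023) study a related entropy-regularized location problem. We know of no earlier determination of the optimal planar layout for the gravity $p$-median at finite $\beta$, even for identical households. Our proof follows the general plan of Theil (2006) for pair potentials: defects are paid for separately, and first-order terms cancel elsewhere.

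Section II formulates the problem. Section III proves exact optimality for large $\beta$. Section IV exhibits the critical share. Section V discusses the assumptions and treats small $\beta$. Section VI concludes.

## II The design of a land-use plan with gravity trips

### Mathematical formulation of the problem

We identify the plane with $\mathbb C$. A *layout* is a discrete set $X$ of facilities, invariant under some lattice of translations, with $k$ facilities in a period of area $k$. The integer $k$ and the shape of the period are arbitrary. The mean of a periodic function is written $\langle\cdot\rangle$.

The distance from $x$ to the nearest facility, and the mean length of a trip from $x$, are

$$d_X(x)=\min_{p\in X}|x-p|,\qquad T_X(x)=\frac{\sum_{p\in X}|x-p|\exp(-\beta|x-p|)}{\sum_{p\in X}\exp(-\beta|x-p|)}\ \ge\ d_X(x).$$

There are $J\ge1$ classes of households, with trip rates $K_1>\dots>K_J>0$. The first $j$ classes occupy a share $a_j$ of the land, where $0<a_1<\dots<a_J=1$. The planner chooses $X$ and a periodic assignment of classes to land, so as to minimize the mean of the trip rate times $T_X$.

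For given $X$ it is optimal to rank locations by $T_X$ and to give the best ones to the most frequent travellers. The resulting cost is

$$G_\beta(X)=K_J\langle T_X\rangle+\sum_{j<J}(K_j-K_{j+1})\,M(T_X,a_j),\tag{1}$$

where $M(T,a)$ is the minimum of $\langle 1_\Omega T\rangle$ over periodic sets $\Omega$ of density $a$. Since $1_\Omega T\ge\min(T,\tau)-\tau(1-1_\Omega)$, we have for every real $\tau$

$$M(T,a)\ge\langle\min(T,\tau)\rangle-(1-a)\tau,\tag{2}$$

with equality when $\tau$ is an $a$-quantile of $T$. Replacing $T_X$ by $d_X$ in (1) gives the cost $G_\infty(X)$ under LU3.

### Assumptions implicit in this model

**G1:** The maximal network is dense, homogeneous and isotropic, so that Los's shortest path costs $c_{pq}(\theta)$ are proportional to Euclidean distance.

**G2:** There is one type of facility, and facilities take no land. As in Los's test problems, site costs and fixed interactions are zero.

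**G3:** Trips are divided among facilities in proportion to $\exp(-\beta\times\text{distance})$.

**G4:** The town is unbounded and periodic.

### The optimal plan under LU3

Let $\Lambda$ be the triangular lattice generated by $s$ and $s\exp(i\pi/3)$, where $s=(2/\sqrt3)^{1/2}\approx1.07$. Its market areas are regular hexagons of area 1, inradius $s/2$ and circumradius $s/\sqrt3$. The inscribed discs cover the share

$$a^*=\pi/\sqrt{12}\approx0.9069$$

of the land.

We use the moment theorem (L. Fejes Tóth, 1953) in the following form. If $Q$ is a convex polygon with at most six sides and $f$ is nondecreasing, then for any $m$ points $p_i$,

$$\int_Q f(\min_i|x-p_i|)\,dx\ge m\int_Hf(|x|)\,dx,$$

where $H$ is the regular hexagon of area $|Q|/m$ centred at 0. Take for $Q$ a large square, and for the $p_i$ the facilities within a fixed distance of it. In the limit, for every layout,

$$\langle\min(d_X,\tau)\rangle\ge\langle\min(d_\Lambda,\tau)\rangle,\qquad 0<\tau\le\infty.\tag{3}$$

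Put

$$E=E(X)=\langle d_X\rangle-\langle d_\Lambda\rangle\ge0.$$

By (1), (2) and (3), $G_\infty(X)-G_\infty(\Lambda)\ge K_JE$. Thus $\Lambda$ is optimal under LU3 for every population.

## III The optimal plan for a large deterrence parameter

**Theorem 1:** *For every $\eta>0$ there is a constant $C$ with the following property. Suppose that $a_1,\dots,a_{J-1}$ are all at distance at least $\eta$ from $0$, $a^*$ and $1$, and that $\beta\ge C$. Then every layout satisfies*

$$G_\beta(X)-G_\beta(\Lambda)\ \ge\ \Big(K_J-\frac{CK_1}{\beta}\Big)E(X).$$

*For $\beta>CK_1/K_J$, the lattice $\Lambda$ is the unique optimal layout up to isometry.*

The hypothesis on the shares is empty for identical households. Since $a^*$ is irrational, it holds for some $\eta$ whenever the classes are in rational proportions.

### Solution method

We show that the extra travel caused by the gravity model can fall below its value for $\Lambda$ by at most $CE/\beta$. This takes three lemmas. Positive constants $c,C$ may change from line to line. Unless stated otherwise they do not depend on $X$, $k$ or $\beta$.

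Let $V_p$ be the Voronoi cell of $p$, and $n_p$ its number of sides. Two facilities are *neighbours* if their cells share a side. Sums over facilities run over one period.

**Lemma 1:** *There are an absolute constant $\delta_0>0$ and periodic numbers $\delta_p\ge0$, with $\sum_p\delta_p\le kE$, such that:*

*(a) If $\delta_p<\delta_0$, in which case $p$ is called good, then $n_p=6$. The distances $\ell_1,\dots,\ell_6$ from $p$ to its neighbours lie in $(1,2)$ and equal $s+O(\sqrt{\delta_p})$. The angles between consecutive neighbours equal $\pi/3+O(\sqrt{\delta_p})$, and*

$$|V_p|=1+\frac{s}{2\sqrt3}\sum_{i=1}^6(\ell_i-s)+O(\delta_p).$$

*(b) If $p$ is not good, then $1+n_p+|V_p|\le C\delta_p$.*

The proof is in the Appendix. Two consequences will be used. First, a nearest facility is always a neighbour, so no other facility lies within distance 1 of a good one. Second, if $E=0$, every facility has six neighbours at distance $s$ and at equal angles, so $X$ is congruent to $\Lambda$.

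A *dart* is an ordered pair $e=(p,q)$ of neighbours, and $p$ is its origin. Let $\mathcal D$ be the finite set of darts modulo the periods. The *frame* of $e$ is the positively oriented coordinate system with $p$ at 0 and $q$ on the positive real axis. Write $\Lambda'=\Lambda\setminus\{0\}$.

The next lemma compares $X$ with $\Lambda$ in every frame. Individual displacements are typically of order $\sqrt E$, but their average over the frames is of order $E$.

**Lemma 2:** *Let $\varepsilon>0$. To each $e\in\mathcal D$ and $z\in\Lambda'$ one can attach a vector $u_z(e)$ with $|u_z(e)|\le\varepsilon$, and a number $\chi_z(e)\in\{0,1\}$, so that:*

*(a) If $\chi_z(e)=0$, then in the frame of $e$ both $0$ and $z+u_z(e)$ are good facilities.*

*(b) With $C$ depending only on $\varepsilon$,*

$$\Big|\sum_eu_z(e)\Big|+\sum_e|u_z(e)|^2+\sum_e\chi_z(e)\le C|z|^5kE.$$

**Proof:** For $e=(p,q)$ let $\iota e=(q,p)$, and let $\rho e$ be the next dart counterclockwise with origin $p$. Both $\iota$ and $\rho$ are permutations of $\mathcal D$.

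Put $\delta(e)=\min(\delta_p,\delta_0)$. If $p$ is good, let $\lambda(e)=|q-p|-s$, and let $\pi/3+\omega(e)$ be the angle from $e$ to $\rho e$. Otherwise put $\lambda(e)=\omega(e)=0$. Lemma 1 gives

$$\lambda(e)^2+\omega(e)^2\le C\delta(e),\qquad\sum_e\delta(e)\le CkE,$$

and

$$\sum_e\omega(e)=0,\qquad\Big|\sum_e\lambda(e)\Big|\le CkE.\tag{4}$$

The first relation in (4) holds because the six angles at a good facility add up to $2\pi$. The second follows from $\sum_p(|V_p|-1)=0$, the area formula in Lemma 1(a), and Lemma 1(b).

Fix $z$. Choose a word of length $m\le C|z|$ in $\iota$ and $\rho$ that, in the lattice $\Lambda$, takes the dart $(0,s)$ to a dart with origin $z$. Applied letter by letter to $e\in\mathcal D$, the word gives darts $e_0=e,e_1,\dots,e_m$. Each map $e\mapsto e_j$ is a permutation of $\mathcal D$. Hence $S(e)=\sum_j\delta(e_j)$ satisfies $\sum_eS(e)\le C|z|kE$.

Now let a traveller start at 0 with heading $\vartheta=0$ and read the word.

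- When $\rho$ is applied to $e_j$, he turns by $\pi/3+\omega(e_j)$.
- When $\iota$ is applied to $e_j$, he advances by $s+\lambda(e_j)$ and then turns by $\pi$.

Call his final position $y(e)$. It is defined for every dart, and $|y(e)-z|\le C|z|$. If all the $e_j$ have good origins, then $y(e)$ is the origin of $e_m$ in the frame of $e$.

The position $y(e)$ is a fixed smooth function of the numbers $\lambda(e_j)$ and $\omega(e_j)$. It equals $z$ when they vanish, and its first and second partial derivatives are $O(m)$. By Taylor's formula and the Cauchy–Schwarz inequality, $|y(e)-z|^2\le Cm^3S(e)$ and

$$y(e)-z=\sum_j\big(\alpha_j\lambda(e_j)+\alpha_j'\omega(e_j)\big)+O(m^2S(e)).$$

The coefficients are $O(m)$ and do not depend on $e$. Sum over $e$ and apply (4) to each permutation $e\mapsto e_j$. This gives

$$\Big|\sum_e(y(e)-z)\Big|\le C|z|^3kE,\qquad\sum_e|y(e)-z|^2\le C|z|^4kE.$$

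Choose $\delta_1\le\delta_0$, independent of $z$, so small that $|z|^3S(e)<\delta_1$ implies $|y(e)-z|\le\varepsilon$. If $|z|^3S(e)<\delta_1$, put $\chi_z(e)=0$ and $u_z(e)=y(e)-z$. In that case all the $e_j$ have good origins, which proves (a). Otherwise put $\chi_z(e)=1$ and $u_z(e)=0$.

By Markov's inequality the second case occurs for at most $C|z|^4kE$ darts. Each of them changes the first sum by $O(|z|)$. This proves (b). ∎

We next study the extra travel within one cell. For a family $u=(u_z)_{z\in\Lambda'}$ with $|u_z|\le\varepsilon$, put $Y_z=z+u_z$ and $Y=\{0\}\cup\{Y_z:z\in\Lambda'\}$. Let $V$ be the cell of 0 in $Y$, and define

$$P(u)=\int_V\big[\min(T_Y(x),\tau)-\min(|x|,\tau)\big]\,dx,\qquad\|u\|^2=\sum_z\exp(-|z|)\,|u_z|^2.$$

Call $\tau$ *$\gamma$-admissible* if $\tau=\infty$, or if $\tau\in(0,s/\sqrt3)$ is at distance at least $\gamma$ from $0$, $s/2$ and $s/\sqrt3$.

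**Lemma 3:** *For every $\gamma>0$ there are $\varepsilon\in(0,0.1)$ and $C$ such that the following holds for $\beta\ge C$ and $\gamma$-admissible $\tau$. We have $0\le P(u)\le C/\beta$, and there is a linear functional $L$ on bounded families with*

$$|L(u)|\le\frac C\beta\|u\|,\qquad|P(u)-P(0)-L(u)|\le\frac C\beta\|u\|^2.$$

**Proof:** Replace $u$ by $tu$, with $0\le t\le1$. It suffices to show that the $j$-th derivative of $P(tu)$ is $O(\beta^{-1}\|u\|^j)$ for $j=0,1,2$. The first derivative at $t=0$, which is linear in $u$ by the formulas below, is then $L(u)$. The method is to use coordinates that move with the sides of the cell.

Let $v=(u_z)_{|z|=s}$ and $U_z=|u_z|+|v|$. For small $\varepsilon$, $V$ is a hexagon inside the unit disc, and its vertices $x_1,\dots,x_6$ are smooth functions of $tv$. For $x\in V$ put $\Delta_z=|x-Y_z|-|x|\ge0$. Then $\Delta_z\ge c|z|$ when $|z|>s$. Hence, for large $\beta$ and all $z$,

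$$(1+\beta\Delta_z)^3\exp(-\beta\Delta_z)\le C\exp(-|z|).\tag{5}$$

The extra travel from $x$ is

$$W=T_Y(x)-|x|=\frac{\sum_z\Delta_z\exp(-\beta\Delta_z)}{1+\sum_z\exp(-\beta\Delta_z)},\qquad 0\le W\le C/\beta.\tag{6}$$

*Step 1: a sufficient condition on the coordinates.* Suppose that $x$ is expressed in terms of $t$ and of coordinates, one of which may be $r=|x|$, in such a way that

$$|\partial_r^l\partial_t^j\Delta_z|\le CU_z^j\,\Delta_z\qquad(l+j\le2).\tag{7}$$

By (5), the corresponding derivative of $\exp(-\beta\Delta_z)$ is $O(U_z^j\exp(-|z|))$. That of $\Delta_z\exp(-\beta\Delta_z)$ is $O(\beta^{-1}U_z^j\exp(-|z|))$. Moreover $\sum_zU_z^j\exp(-|z|)\le C\|u\|^j$, and the denominator in (6) is at least 1. Therefore

$$|\partial_r^l\partial_t^jW|\le C\beta^{-1}\|u\|^j\qquad(l+j\le2).\tag{8}$$

In the coordinates used below, the derivatives $\partial_r^l\partial_t^j$ of $x$ and of $|x|$ are $O(|v|^j)$. Then (7) is automatic for $|z|>s$, because $\Delta_z\ge c$. For $|z|=s$ write

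$$\Delta_z=\frac{N_z(x)}{|x-Y_z|+|x|},\qquad N_z(x)=|Y_z|^2-2\,x\cdot Y_z.$$

The denominator is bounded below, so it is enough to check (7) with $N_z$ in place of $\Delta_z$.

*Step 2: splitting the integral.* For finite $\tau$ choose a smooth function $\zeta(r)$ with bounded derivatives, equal to 1 for $r\le\tau-\gamma/2$ and to 0 for $r\ge\tau-\gamma/4$. Take $\beta$ so large that $W<\gamma/4$. Then

$$P=\int_V\zeta(r)W\,dx+\int_V(1-\zeta(r))\min\big(W,(\tau-r)_+\big)\,dx.\tag{9}$$

For $\tau=\infty$ only the first term is present, with $\zeta=1$.

*Step 3: the first term.* On the triangle with vertices $0,x_n,x_{n+1}$ write $x=\xi_1x_n+\xi_2x_{n+1}$, with $(\xi_1,\xi_2)$ in the standard triangle. The bounds on the $t$-derivatives of $|x|$ hold up to the origin by homogeneity. Since $N_z$ is affine,

$$N_z(x)=(1-\xi_1-\xi_2)N_z(0)+\xi_1N_z(x_n)+\xi_2N_z(x_{n+1}).$$

Each of the three values of $N_z$ on the right is smooth in $tv$, and is either identically zero or bounded below by a positive constant. This gives (7) with $l=0$. The Jacobian is smooth in $tv$, so (8) gives the required bounds for the first term of (9).

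*Step 4: coordinates for the second term.* Its integrand vanishes unless $\tau-\gamma/2\le r\le\tau$.

If $\tau<s/2$, this annulus lies inside $V$, away from the boundary. We write $x=r\exp(2\pi i\xi)$ with $0\le\xi\le1$. All six $N_z$ are bounded below, so (7) holds.

If $\tau>s/2$, the annulus meets $V$ in six pieces, one near each vertex. Let $z,z'$ be consecutive lattice neighbours of 0, and put $\alpha_z=\arccos(|Y_z|/2r)$. The piece between them is given by

$$x=r\exp\big(i(\arg Y_z+\alpha_z+\xi\Theta)\big),\qquad\Theta=\arg Y_{z'}-\alpha_{z'}-\arg Y_z-\alpha_z,\qquad0\le\xi\le1.$$

By admissibility, for small $\varepsilon$ the angles $\alpha_z$, $\alpha_{z'}$ and $\Theta$ are smooth in $(r,tv)$ and bounded below by a positive constant. Moreover

$$N_z=4r|Y_z|\sin(\alpha_z+\xi\Theta/2)\sin(\xi\Theta/2).$$

Thus $N_z$ is $\xi$ times a smooth function that is bounded below. Likewise $N_{z'}$ is $1-\xi$ times such a function. The other four are bounded below on this piece. Again (7) holds.

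*Step 5: differentiating the second term.* By (8), $r+W$ increases with $r$ when $\beta$ is large. So $r+W=\tau$ has a unique root $r_*(\xi,t)$, with $0\le\tau-r_*\le C/\beta$ and

$$\partial_tr_*=-\frac{\partial_tW}{1+\partial_rW}.$$

Let $\mu$ be $1-\zeta$ times the Jacobian. For fixed $\xi$ the contribution to (9) is

$$\int_{\tau-\gamma/2}^{r_*}W\mu\,dr+\int_{r_*}^\tau(\tau-r)\mu\,dr.$$

The two integrands agree at $r_*$. The first $t$-derivative is therefore obtained by differentiating under the integral signs. The second has one additional term, $\mu\,\partial_tW\,\partial_tr_*$, evaluated at $r_*$. By (8), every term of the $j$-th derivative is $O(\beta^{-1}\|u\|^j)$. ∎

**Proof of Theorem 1:** Fix $\gamma>0$ and a $\gamma$-admissible $\tau$. Take $\varepsilon$ from Lemma 3, and the families $u(e)$ from Lemma 2. Put

$$I_X=\min(T_X,\tau)-\min(d_X,\tau)\ge0,$$

so that $P(0)=\langle I_\Lambda\rangle$. We first prove that

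$$\langle I_X\rangle\ge\langle I_\Lambda\rangle-CE/\beta.\tag{10}$$

Call a dart $e$ *regular* if $\chi_z(e)=0$ for all $|z|\le10$. At most $CkE$ darts are not regular. Work in the frame of a regular dart, and let $Y$ correspond to $u(e)$.

Any facility within distance 9 of 0 lies within $s/\sqrt3<0.63$ of some $z\in\Lambda$ with $|z|\le10$. It is thus within distance 1 of the good facility $Y_z$, where $Y_0=0$, and so it equals $Y_z$. Conversely, every point of $Y$ within distance 9 of 0 is a facility. Hence $X$ and $Y$ agree in this disc, and they have the same cell $V$ at 0.

Let $Z=X\cap Y$ and $x\in V$. Formula (6), with the sums restricted to $Z$, gives $T_Z(x)\le1+C/\beta\le8$. The points of $X\setminus Z$ are at distance at least 8 from $x$. Including them can only raise the weighted mean, so $T_X(x)\ge T_Z(x)$.

The points $Y_z$ outside $Z$ all have $\chi_z(e)=1$. By (5) and (6),

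$$T_Y(x)-T_Z(x)\le\sum_z\chi_z(e)\,\Delta_z\exp(-\beta\Delta_z)\le\frac C\beta\sum_z\chi_z(e)\exp(-|z|).$$

Consequently, for every regular dart,

$$\int_VI_X\,dx\ge P(u(e))-\frac C\beta\sum_z\chi_z(e)\exp(-|z|).$$

Sum this over the regular darts. Each facility is the origin of at most six of them, and $I_X\ge0$. Since $P\le C/\beta$, the missing darts can be added on the right at a cost of $CkE/\beta$. Lemmas 2 and 3 then give

$$\begin{aligned}6k\langle I_X\rangle&\ge\sum_{e\in\mathcal D}P(u(e))-\frac{CkE}\beta\\&\ge|\mathcal D|P(0)+L\Big(\sum_eu(e)\Big)-\frac C\beta\sum_e\|u(e)\|^2-\frac{CkE}\beta\\&\ge|\mathcal D|P(0)-\frac{CkE}\beta.\end{aligned}$$

At most $kE/\delta_0$ facilities are not good, so $|\mathcal D|\ge6k-CkE$. As $0\le P(0)\le C/\beta$, inequality (10) follows.

Taking $\tau=\infty$ in (10) gives

$$\langle T_X\rangle-\langle T_\Lambda\rangle\ge(1-C/\beta)E.\tag{11}$$

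The distribution function of $d_\Lambda$ is continuous and strictly increasing on $[0,s/\sqrt3]$. It takes the values $0,a^*,1$ at $0,s/2,s/\sqrt3$. Also $0\le T_\Lambda-d_\Lambda\le C/\beta$ by (6). Hence, for large $\beta$ and $j<J$, the $a_j$-quantile $\tau_j$ of $T_\Lambda$ is $\gamma$-admissible, with $\gamma$ depending only on $\eta$. By (2), (10) and (3),

$$M(T_X,a_j)-M(T_\Lambda,a_j)\ge\langle\min(T_X,\tau_j)\rangle-\langle\min(T_\Lambda,\tau_j)\rangle\ge-CE/\beta.\tag{12}$$

Substituting (11) and (12) into (1) proves the inequality. Uniqueness follows because $E=0$ only for copies of $\Lambda$. ∎

### Bounded towns

**Corollary:** *Fix a population and a value $\beta>CK_1/K_J$ as in Theorem 1. Place $k$ facilities in a half-open square of area $k$, and let its households travel to these facilities only. Then the optimal cost per unit area tends to $G_\beta(\Lambda)$ as $k\to\infty$. If the costs of a sequence of plans tend to this limit, their periodic repetitions $X_k$ satisfy $E(X_k)\to0$.*

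By Lemma 1, all but a vanishing proportion of the cells of $X_k$ are then arbitrarily close to regular hexagons of area 1.

**Proof:** Constants here may depend on $\beta$ and on the population. Write $T$ and $d$ for the mean trip length and the nearest distance in the town.

For the upper bound, keep the points of $\Lambda$ that lie in the square at distance at least 1 from its boundary. Spread the remaining $O(\sqrt k)$ facilities evenly along the boundary. Then $T$ is bounded, and $|T-T_\Lambda|$ decays exponentially with the distance from the boundary. The cost tends to $G_\beta(\Lambda)$.

For the lower bound, consider plans of bounded cost per unit area. The function $d$ is 1-Lipschitz and has integral $O(k)$, so $d\le Ck^{1/3}$. A disc of radius $r$ contains at most $C(k+r^2)$ points of $X_k$. Hence, with $R$ a large multiple of $\log k$, the facilities farther than $d(x)+R$ from $x$ contribute at most $1/k$ to $T_{X_k}(x)$.

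It follows that $T_{X_k}\le T+R+1/k$ throughout the square. It also follows that $T_{X_k}\le T+1/k$ outside a boundary strip of width $O(k^{1/3})$. Thus $G_\beta(X_k)$ exceeds the cost of the plan by at most $O(k^{-1/6}\log k)$. Both claims now follow from Theorem 1. ∎

## IV A critical population share

The polar coordinates of Lemma 3 degenerate at $\tau=s/2$, where the inscribed discs touch. This reflects a real instability.

**Theorem 2:** *For every sufficiently large $\beta$ there is a share $a_\beta$, with $a_\beta\to a^*$ as $\beta\to\infty$, such that the following holds. For two classes with any rates $K_1>K_2>0$ and with $a_1=a_\beta$, there are lattices of unit density, arbitrarily close to $\Lambda$, that cost strictly less than $\Lambda$. The lattice $\Lambda$ also fails to be optimal for all $a_1$ in an open interval around $a_\beta$, which may depend on the rates.*

**Proof:** Let $D_t$ be the diagonal matrix with entries $\exp(t)$ and $\exp(-t)$. Put $T_t(x)=T_{D_t\Lambda}(D_tx)$. Since $D_t$ preserves area, $G_\beta(D_t\Lambda)$ is given by (1) with $T_t$ in place of $T_X$. For fixed $\beta$ we have, uniformly in $x$,

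$$T_t=T_0+tS+O(t^2),$$

where $S$ is continuous and periodic.

Consider the midpoints $m_1=s/2$ and $m_2=(s/2)\exp(i\pi/3)$. The layout is centrally symmetric about each, so both are critical points of $T_0$. By rotational symmetry they have the same critical value $\tau_\beta$.

At either midpoint, all facilities but two are at distance at least $s\sqrt3/2$. Their effect on $T_0$, on its Hessian and on $S$ tends to zero as $\beta\to\infty$. The two nearest facilities alone, at distances $d_1$ and $d_2$, give

$$\frac{d_1+d_2}2-\frac{d_2-d_1}2\tanh\frac{\beta(d_2-d_1)}2=\frac s2-\beta\xi_1^2+\frac{\xi_2^2}s+O(|\xi|^3).$$

Here $\xi_1$ and $\xi_2$ are measured from the midpoint, along and across the segment joining the two facilities. So for large $\beta$ both midpoints are nondegenerate saddles, and $\tau_\beta\to s/2$. Differentiating $|D_tm_j|$ shows that $S(m_1)\to s/2$ and $S(m_2)\to-s/4$.

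Let $\Omega=\{T_0<\tau_\beta\}$, and let $a_\beta$ be its density. Then $M(T_0,a_\beta)=\langle1_\Omega T_0\rangle$. Since $|T_0-d_\Lambda|\le C/\beta$, we have $a_\beta\to a^*$.

Now fix a large $\beta$; constants may depend on it. Choose neighbourhoods $B_1$ of $m_1$ and $B_2$ of $m_2$ such that $\inf_{B_1}S\ge\sup_{B_2}S+1/2$. By the Morse lemma, $T_0-\tau_\beta$ is the product of the two coordinates in a suitable chart at each saddle. Hence, for small $t>0$, both sets

$$B_1\cap\{\tau_\beta-t/8<T_0<\tau_\beta\},\qquad B_2\cap\{\tau_\beta<T_0<\tau_\beta+t/8\}$$

have area at least $ct\log(1/t)$.

In each period, remove this much area of the first set from $\Omega$, and add the same area of the second. The function $T_0+tS$ is lower by at least $t/2-t/4=t/4$ on the added part than on the removed part. Therefore

$$M(T_t,a_\beta)\le M(T_0,a_\beta)+t\langle1_\Omega S\rangle-ct^2\log(1/t)+O(t^2).$$

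Keeping $\Omega$ unchanged gives

$$M(T_{-t},a_\beta)\le M(T_0,a_\beta)-t\langle1_\Omega S\rangle+O(t^2).$$

Finally, $\langle T_t\rangle+\langle T_{-t}\rangle=2\langle T_0\rangle+O(t^2)$. By (1),

$$G_\beta(D_t\Lambda)+G_\beta(D_{-t}\Lambda)-2G_\beta(\Lambda)\le-c(K_1-K_2)\,t^2\log(1/t)+O(t^2).$$

The right side is negative for all small $t$, so one of the two lattices is strictly better than $\Lambda$. The last assertion follows because (1) is continuous in $a_1$. ∎

The gravity model smooths the ridges between market areas and creates saddles of the trip length. When the boundary between two classes passes through these saddles, a small shear lets the planner move many frequent travellers to better sites. The logarithm is the singularity of Van Hove (1953). The mechanism resembles the instability of a crystal whose Fermi level lies at a singularity of the density of states (Labbé and Friedel, 1966).

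Only exact optimality is lost. For large $\beta$, every population and every layout,

$$G_\beta(\Lambda)\le G_\infty(\Lambda)+CK_1/\beta\le G_\infty(X)+CK_1/\beta\le G_\beta(X)+CK_1/\beta.$$

## V Discussion of the assumptions of the model

**G1:** The proof relies on Euclidean distance, through (3) and Lemma 1. Nothing is claimed for a rectangular street grid or for a general network.

**G2:** With identical households and several types of facility, the cost is a sum over types. Theorem 1 applies to each type after rescaling: a type of density $\nu$ requires $\beta>C\sqrt\nu$. With several classes, the types are coupled through the households' locations, and that case is not treated.

**G3:** Theorem 1 needs a large $\beta$, and we have not computed the threshold. For identical households the conjecture also holds at the other extreme, in terms of cost.

**Theorem 3:** *For every $\beta>0$ and every layout, $\langle T_X\rangle\ge2/\beta$. As $\beta\to0$, $\langle T_\Lambda\rangle=2/\beta+O(\beta^5)$. Hence, for identical households, $\Lambda$ is within a factor $1+O(\beta^6)$ of the optimum.*

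**Proof:** Let $f_\beta(x)=(\beta^2/2\pi)\exp(-\beta|x|)$ and $F_\beta(x)=\sum_{p\in X}f_\beta(x-p)$. Then

$$\partial_\beta\log F_\beta=2/\beta-T_X.$$

The Fourier transform of $f_\beta$ is $(1+|\xi|^2/\beta^2)^{-3/2}$. Let $\beta<\beta'$, $y=|\xi|^2/\beta^2$ and $q=(\beta/\beta')^2$. The classical self-decomposition of the gamma law reads

$$\frac{\hat f_\beta}{\hat f_{\beta'}}=\Big(\frac{1+qy}{1+y}\Big)^{3/2}=\exp\Big(\frac32\int_0^\infty(e^{-yr}-1)\,\frac{e^{-r}-e^{-r/q}}r\,dr\Big).$$

This is the transform of a probability measure $\sigma$, a compound Poisson sum of Gaussians. So $F_\beta=F_{\beta'}*\sigma$, and Jensen's inequality gives $\langle\log F_\beta\rangle\ge\langle\log F_{\beta'}\rangle$. Thus $\langle\log F_\beta\rangle$ is nonincreasing in $\beta$, which is the first claim.

For $X=\Lambda$, Poisson summation gives $F_\beta=1+O(\beta^3)$ and $\partial_\beta F_\beta=O(\beta^2)$ uniformly, with $\langle\partial_\beta F_\beta\rangle=0$. Hence

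$$2/\beta-\langle T_\Lambda\rangle=\big\langle\partial_\beta F_\beta\,(1/F_\beta-1)\big\rangle=O(\beta^5).\qquad∎$$

**G4:** The constants of Theorem 1 do not depend on the period. The Corollary transfers the result to large square towns.

## VI Conclusion

In a homogeneous plane with one type of facility, Los's conjecture holds in an exact form. For any finite set of household classes whose cumulative shares avoid $\pi/\sqrt{12}$, the gravity model and the nearest-facility model have the same optimal layout of facilities once the deterrence parameter exceeds a finite threshold. No single threshold serves all populations, because shares near $\pi/\sqrt{12}$ can destabilize the lattice at arbitrarily large values of the parameter.

Two questions remain open. One is whether the lattice is optimal at every $\beta$ for identical households. The other is which layout is optimal at the critical share.

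## Appendix

### Proof of Lemma 1

The use of a tangent inequality together with Euler's formula is classical (Gruber, 1999; Bourne, Peletier and Theil, 2014). We give a full proof because we need quadratic control of the shapes of the cells.

*A concave function.* For an interval of angles $[\alpha,\alpha+\varphi]\subset[0,\pi/2)$, let $A$ and $B$ be the integrals of $\sec^3$ and $\sec^2$ over it. Then

$$\partial_\alpha\log\frac{B^3}{A^2}=6\left(\frac{\int\sec^2\tan}{\int\sec^2}-\frac{\int\sec^3\tan}{\int\sec^3}\right)\le0.$$

The sign follows from Chebyshev's integral inequality, since $\sec$ and $\tan$ both increase. So $B^3/A^2\le g(\varphi)$, where $g(\varphi)$ is the value at $\alpha=0$ and $g(0)=0$.

At $\alpha=0$ put $y=B\sec\varphi/A$, and define $w$ by $\sinh w=\tan\varphi$. Direct computation gives

$$g'=3y^2-2y^3,\qquad\frac1y=\frac12+\frac w{\sinh2w}.$$

Thus $y>1$ and $y'>0$, and $g''=6y(1-y)y'<0$ on $(0,\pi/2)$. Let $\kappa+g_1\varphi$ be the tangent to $g$ at $\pi/6$. Then $\kappa>g(0)=0$, and

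$$g(\varphi)\le\kappa+g_1\varphi-c(\varphi-\pi/6)^2\qquad(0\le\varphi<\pi/2).\tag{13}$$

*One cell.* Let $R=(s/2)A/B$, with $A$ and $B$ evaluated on $[0,\pi/6]$.

Each side of $V_p$ forms a triangle with $p$. If the foot of the perpendicular from $p$ is interior to the side, cut the triangle along this perpendicular. Otherwise leave it whole and add an empty piece of angle 0. This yields $2n_p$ pieces, whose angles $\varphi_j$ at $p$ add up to $2\pi$.

Consider a nonempty piece whose side is at distance $h$ from $p$. Measured from the perpendicular, it subtends an interval $[\alpha,\alpha+\varphi_j]$ with $\alpha\ge0$. With $h^*=RB/A$, integration in polar coordinates gives

$$\int_{\text{piece}}(|x-p|-R)\,dx=\frac{Ah^3}3-\frac{RBh^2}2=-\frac{R^3B^3}{6A^2}+\frac A6(h-h^*)^2(2h+h^*).$$

Define

$$\delta_p=\int_{V_p}(|x-p|-R)\,dx+\frac{R^3}6(2n_p\kappa+2\pi g_1).\tag{14}$$

By (13),

$$\delta_p\ge c\sum_j\Big(\varphi_j-\frac\pi6\Big)^2+\sum_{j\text{ nonempty}}\frac{A_jh_j^*}6(h_j-h_j^*)^2\ge0.\tag{15}$$

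*Summation.* For a cell of $\Lambda$ all these inequalities are equalities, and $\delta_p=0$. Every vertex of the Voronoi tessellation has degree at least 3, so Euler's formula on the torus gives $\sum_pn_p\le6k$. Sum (14), and subtract $k$ times the same identity for a cell of $\Lambda$. Since $\kappa>0$, we obtain $\sum_p\delta_p\le kE$.

*Part (a).* By the Cauchy–Schwarz inequality, the first sum in (15) is at least

$$\frac{\pi^2(n_p-6)^2}{18\,n_p}.\tag{16}$$

So a small $\delta_p$ forces $n_p=6$ and $\varphi_j=\pi/6+O(\sqrt{\delta_p})$. No piece is then empty, and all twelve have $\alpha=0$. Hence $h_j^*=s/2+O(\sqrt{\delta_p})$, and by (15) the same holds for $h_j$.

The neighbours of $p$ lie along the perpendiculars, at distances $\ell=2h$. The angle between consecutive neighbours is a sum of two $\varphi_j$. This proves the claims about distances and angles, once $\delta_0$ is small enough.

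Finally, expand $|V_p|=\sum_j\frac12h_j^2\tan\varphi_j$ about $h_j=s/2$ and $\varphi_j=\pi/6$. The terms linear in $\varphi_j-\pi/6$ cancel, and the area formula follows.

*Part (b).* Let $\delta_p\ge\delta_0$. By (15) and (16), $n_p\le12+C\delta_p$. The integrand in (14) is at least 1 outside the disc of radius $R+1$ about $p$, and at least $-R$ inside it. Hence $|V_p|\le\delta_p+C$. Since $1\le\delta_p/\delta_0$, part (b) follows. ∎
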